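# Beyond Bits: The Exact Refinement Order of Local Differential Privacy Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refinement (the Blackwell order) says when one protocol for Local Differential Privacy (LDP) leaks no more than another to every adversary. Gonze et al. recently studied seven frequency estimation protocols from this viewpoint. They gave sufficient conditions based on single bits, and left Subset Selection and Local Hashing open. We determine refinement exactly for every pair of these protocols, on every domain size $k$ and for any two privacy budgets. At most $k$ explicit adversaries decide each comparison, and for unary encodings none of them can be omitted. The criterion settles the open cases: Binary Local Hashing is a refinement family, Optimized Local Hashing never is, and Subset Selection is one only for $k\le3$. It also finds refinements that bitwise analysis misses. For example, Optimized Unary Encoding is a post-processing of Symmetric Unary Encoding precisely up to an explicit domain size, asymptotic to $(\ln2)e^{\varepsilon/2}$.

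*Index Terms:* Local Differential Privacy, Quantitative Information Flow, Channel Refinement.

## I. Introduction

Under LDP, each user randomizes her value before reporting it. A designer who wants to estimate frequencies must choose a protocol and a budget $\varepsilon$. The budget does not say which choice is safer, because protocols with equal budgets can favor different attacks.

Gonze, Fernandes, Arcolezi, Palamidessi and Bielova [1] addressed this choice with the refinement order of Quantitative Information Flow (QIF). They considered Generalized Randomized Response (GRR), Subset Selection (SS), Binary and Optimized Local Hashing (BLH, OLH), Symmetric and Optimized Unary Encoding (SUE, OUE), and Thresholding with Histogram Encoding (THE). Their Theorem 1 states that utility is monotone in $\varepsilon$ along a refinement family. They show that SUE, OUE and THE form such families, and they compare these three protocols.

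Their method compares the $2\times2$ channels acting on individual bits. Bitwise refinement implies refinement of the protocols, but its failure is inconclusive. Refinement for SS and local hashing is left to future work. This leaves the question: *exactly when is one of these protocols a post-processing of another?*

**We answer it for all seven protocols, all domain sizes and all parameters.**

### A. Contribution

- We give a necessary and sufficient condition for refinement, consisting of at most $k$ explicit inequalities (Theorem 1). A violated inequality identifies a separating attack.
- For unary encodings and local hashing, we obtain the best factor by which one protocol's additive leakage bounds another's. We also show that bitwise refinement is equivalent to refinement on all domain sizes at once (Corollaries 1 and 2).
- We resolve the question of [1] on the SS, BLH and OLH families (Theorem 2).
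- We classify the protocols at a common budget, and replace the small-budget threshold $1/\sqrt2$ of [1] for OUE and THE by its exact value for each $k$ (Theorem 3 and Proposition 2).

## II. Related Work

**LDP protocol design.** The protocols come from [2]–[6]. Wang et al. [6] already treat local hashing as a compact counterpart of unary encoding, and Lemma 1 states this as an equivalence of channels. Columns taking two values are the staircase patterns of Kairouz, Oh and Viswanath [7].

**Refinement of private mechanisms.** Apart from [1], the closest work is that of Chatzikokolakis, Fernandes and Palamidessi [8], who show that GRR is a refinement family. The undominated channels at a fixed budget are also known [9]–[11]. They include GRR and SS, which accounts for part of Theorem 3. That characterization does not order the dominated channels, nor channels with different budgets. Makur and Polyanskiy [12] study domination by the channel underlying GRR. Wang et al. [13] lower the budget of an SS report by operations that include adding an element to it. We use this operation too.

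**Couplings.** Our main lemma is a variant of Strassen's theorem [14] in which mass may move in only one direction. Nutz and Wang [15] study this directional constraint in optimal transport. We prove the finite statement that we need.

## III. Background and Preliminaries

The secrets form the set $[k]=\{1,\dots,k\}$ with $k\ge2$, and budgets are positive. We write $t^+=\max(t,0)$, $\lfloor t\rceil$ for the nearest integer, and $\beta_i(q)=\binom ki q^i(1-q)^{k-i}$.

### A. Local Differential Privacy

A channel is a row-stochastic matrix $C$, where $C_{x,y}$ is the probability of report $y$ given secret $x$. It is $\varepsilon$-LDP if $C_{x,y}\le e^\varepsilon C_{x',y}$ for all $x,x',y$. Post-processing preserves this property.

### B. Quantitative Information Flow

For a prior $\pi$ and a gain function $g$ with actions $\sigma$, the prior and posterior vulnerabilities are
$$V_g(\pi)=\max_\sigma\sum_x\pi_xg(\sigma,x),\qquad V_g(\pi,C)=\sum_y\max_\sigma\sum_x\pi_xC_{x,y}\,g(\sigma,x).$$
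The additive leakage is $\mathcal L_g^+(\pi,C)=V_g(\pi,C)-V_g(\pi)$.

We write $C\sqsubseteq D$ if $D=CW$ for some channel $W$, so that $D$ is the safer channel. This holds if and only if $V_g(\pi,C)\ge V_g(\pi,D)$ for all $\pi$ and $g$ [16], [17]. Channels that refine each other are *equivalent*. Merging proportional columns gives an equivalent channel, and deleting the same row from two channels preserves refinement.

**Definition 1** (Refinement family [1]). Mechanisms $M_\varepsilon$ form a refinement family if $M_\varepsilon\sqsubseteq M_{\varepsilon'}$ exactly when $\varepsilon\ge\varepsilon'$.

## IV. Leakage Measures

Three kinds of adversary will suffice, all with the uniform prior. The first two have a parameter $s\in[0,1]$.

**Guess or pass.** The adversary either names a value and gains 1 if it is the secret, or passes and gains $s$. This is Chow's reject option [18]. The vulnerability is
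$$G_s(C)=s+\frac1k\sum_y\Big(\max_xC_{x,y}-s\sum_xC_{x,y}\Big)^+.$$

**Exclude or pass.** The adversary either names a value and gains 1 if it is *not* the secret, or passes and gains $1-s$. The vulnerability is
$$E_s(C)=1-s+\frac1k\sum_y\Big(s\sum_xC_{x,y}-\min_xC_{x,y}\Big)^+.$$

**Several tries.** The adversary lists $j$ values and gains 1 if the secret is among them. We denote this vulnerability by $V_j(C)$.

## V. LDP Protocols and their Leakages

**Definition 2** (Subset channel). Let $\lambda>1$, and let $w_0,\dots,w_k\ge0$ satisfy $\sum_iw_i(k+(\lambda-1)i)=k$. The subset channel with ratio $\lambda$ and weights $w$ reports $S\subseteq[k]$ with probability
$$C_{x,S}=\frac{w_{|S|}}{\binom k{|S|}}\big(1+(\lambda-1)\mathbf 1_S(x)\big).$$
We use two instances.

- For $1\le\omega<k$, the channel $\mathsf S(\lambda,\omega)$ has the single nonzero weight $w_\omega=k/(k+(\lambda-1)\omega)$.
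- For $0<q<1$, the channel $\mathsf U(\lambda,q)$ has weights $w_i=b\,\beta_i(q)$, where $b=1/(1+(\lambda-1)q)$. We also put $a=\lambda b$.

As in the channel matrix of [1], local hashing draws its hash uniformly from all functions into its range. We write the size of that range as $r+1$.

**Lemma 1.** *The protocols are equivalent to the following channels.*

| Protocol | Channel | Parameter |
|---|---|---|
| GRR | $\mathsf S(e^\varepsilon,\omega)$ | $\omega=1$ |
| SS | $\mathsf S(e^\varepsilon,\omega)$ | $\omega=\max(1,\lfloor k/(e^\varepsilon+1)\rceil)$ |
| BLH | $\mathsf U(e^\varepsilon,\frac1{r+1})$ | $r=1$ |
| OLH | $\mathsf U(e^\varepsilon,\frac1{r+1})$ | $r=\lfloor e^\varepsilon\rceil$ |
| SUE | $\mathsf U(e^\varepsilon,\frac1{r+1})$ | $r=e^{\varepsilon/2}$ |
| OUE | $\mathsf U(e^\varepsilon,\frac1{r+1})$ | $r=e^\varepsilon$ |
| THE, $\frac12<\theta<1$ | $\mathsf U(\lambda_T,\frac12e^{-\varepsilon\theta/2})$ | $\lambda_T=(2e^{\varepsilon\theta/2}-1)(2e^{\varepsilon(1-\theta)/2}-1)$ |

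*Proof.* For GRR and SS this is the definition. SUE, OUE and THE set the secret's bit with probability $p$ and each other bit with probability $q$, independently. The set $S$ of ones has probability $q^{|S|}(1-q)^{k-|S|}$, multiplied by $p/q$ if $x\in S$ and by $(1-p)/(1-q)$ otherwise. This is $\mathsf U(\lambda,q)$ with
$$a=\frac pq,\qquad b=\frac{1-p}{1-q},\qquad\lambda=\frac ab.$$
The three protocols have $p=1-q$, $p=\frac12$ and $p=1-\frac12e^{-\varepsilon(1-\theta)/2}$, respectively.

For local hashing, the column of a report $(h,y)$ depends only on $S=h^{-1}(y)$. It equals $\lambda^{\mathbf 1_S(x)}/((r+1)^k(\lambda+r))$, where $\lambda=e^\varepsilon$. Merging the $(r+1)r^{k-|S|}$ columns with the same $S$ gives $\mathsf U(\lambda,\frac1{r+1})$. ∎

**Leakage analysis.** For a subset channel $C$ and $\tau\ge0$, define
$$\Phi_C(\tau)=\sum_{i=1}^{k-1}w_i\big((\lambda-1)i-\tau\big)^+,\qquad
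\Psi_C(\tau)=\sum_{i=1}^{k-1}\lambda w_i\big((1-\tfrac1\lambda)(k-i)-\tau\big)^+.$$

**Lemma 2.** *For $s=1/(k+\tau)$ we have $E_s(C)=1-s+\frac sk\Phi_C(\tau)$. For $s=1/(k-\tau)$ with $\tau\le k-1$ we have $G_s(C)=s+\frac sk\Psi_C(\tau)$. Hence, for subset channels, $C\sqsubseteq D$ implies $\Phi_C\ge\Phi_D$ and $\Psi_C\ge\Psi_D$.*

*Proof.* The constant columns $\emptyset$ and $[k]$ contribute zero to the sums in Section IV at these values of $s$. Up to the factor $w_i/\binom ki$, any other column of size $i$ has minimum 1, maximum $\lambda$, and sum
$$k+(\lambda-1)i=\lambda\big(k-(1-\tfrac1\lambda)(k-i)\big).$$
Substitution gives both identities. For $\tau>k-1$, both $\Psi_C$ and $\Psi_D$ vanish. ∎

## VI. Formal Analysis of LDP Protocols

Primed parameters belong to the second channel of a comparison. Proofs not given in full here are in the Appendix.

### A. An Exact Criterion

By Lemma 1, the four cases below cover every ordered pair of protocols.

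**Theorem 1** (Exact refinement). *Let $k\ge2$ and $\lambda,\lambda'>1$.*

1. *Let $C=\mathsf U(\lambda,q)$ and $D=\mathsf U(\lambda',q')$ with $q\le q'$. Then $C\sqsubseteq D$ if and only if*
$$\Phi_C(\tau)\ge\Phi_D(\tau)\quad\text{for }\tau=(\lambda-1)m,\quad m=0,\dots,k-1.$$

2. *For the same channels with $q\ge q'$, we have $C\sqsubseteq D$ if and only if*
$$\Psi_C(\tau)\ge\Psi_D(\tau)\quad\text{for }\tau=(1-\tfrac1\lambda)m,\quad m=0,\dots,k-1.$$

3. *Let $C=\mathsf S(\lambda,\omega)$. Put $(j_-,j_+)=(\omega',\omega')$ if $D=\mathsf S(\lambda',\omega')$, and $(j_-,j_+)=(1,k-1)$ if $D=\mathsf U(\lambda',q')$. Then $C\sqsubseteq D$ if and only if*
$$(\lambda-1)\omega\ge(\lambda'-1)j_+\quad\text{and}\quad(1-\tfrac1\lambda)(k-\omega)\ge(1-\tfrac1{\lambda'})(k-j_-).$$

4. *Let $C=\mathsf U(\lambda,q)$ and $D=\mathsf S(\lambda',\omega')$. Then $C\sqsubseteq D$ if and only if $V_{\omega'}(C)\ge V_{\omega'}(D)$, that is,*
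$$\frac bk\Big(\omega'+(\lambda-1)\sum_{i=0}^k\beta_i(q)\min(i,\omega')\Big)\ge\frac{\lambda'\omega'}{k+(\lambda'-1)\omega'}.$$

*Parts 1 and 2 hold more generally for subset channels with positive weights on $1\le i\le k-1$, provided that $w_i'/w_i$ is nondecreasing, respectively nonincreasing, on that range.*

*Proof (Sketch).* The main task is sufficiency in parts 1 and 2. In part 1 we enlarge the reported set at random, and in part 2 we shrink it. Choosing the new sizes is a one-directional transport problem with prescribed conditional means. Convex duality shows that it is solvable if the inequalities hold for every truncation of the weights. Monotonicity of $w_i'/w_i$ reduces these to the $k$ untruncated inequalities. ∎

The two lists of inequalities cannot be shortened.

**Proposition 1.** *Fix $k\ge2$ and $m\in\{0,\dots,k-1\}$. In each of parts 1 and 2, some pair of $\mathsf U$ channels violates inequality $m$ and satisfies all the others.*

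The same adversaries also quantify a comparison, whether or not refinement holds.

**Corollary 1.** *Let $C,D$ be as in part 1, and let $K>0$. Then $\mathcal L_g^+(\pi,D)\le K\mathcal L_g^+(\pi,C)$ for all $\pi,g$ if and only if $\Phi_D\le K\Phi_C$ at the $k$ listed points. The same holds in part 2 with $\Psi$.*

*Proof.* Let $C_\eta$ keep the report of $C$ with probability $\eta$ and otherwise output $\emptyset$. This is a subset channel in which $w_1,\dots,w_{k-1}$ and all additive leakages are multiplied by $\eta$. Choose $\eta,\eta'\in(0,1]$ with $\eta/\eta'=K$. The leakage bound is then equivalent to $C_\eta\sqsubseteq D_{\eta'}$, and the last sentence of Theorem 1 applies. ∎

The bitwise channel of $\mathsf U(\lambda,q)$ has rows $(1-q,q)$ and $(1-p,p)$, where $p=aq$. By [1, Lemmas 1 and 4], bitwise refinement is equivalent to $a\ge a'$ and $b\le b'$, and it implies refinement for every $k$. We can now say exactly what it measures.

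**Corollary 2.** *If $\mathsf U(\lambda,q)\sqsubseteq\mathsf U(\lambda',q')$ on $k$ secrets, then the same holds on fewer secrets. It holds for all $k$ if and only if $a\ge a'$ and $b\le b'$.*

*Proof.* After row $k$ is deleted, the last bit is independent of the secret and can be discarded. This proves the first claim. For necessity in the second, use Lemma 2 and let $k\to\infty$ in
$$\Phi_C(0)=k(1-b)(1-q^{k-1}),\qquad\Psi_C(0)=k(a-1)\big(1-(1-q)^{k-1}\big).\tag{1}$$
∎

### B. Refinement Families

GRR, SUE, OUE and THE are refinement families [1], [8]. The next theorem settles the other three protocols.

**Theorem 2.**

1. *BLH is a refinement family.*
2. *For $\varepsilon\ge\varepsilon'$, we have $\mathrm{SS}_\varepsilon\sqsubseteq\mathrm{SS}_{\varepsilon'}$ if and only if $\omega(e^\varepsilon-1)\ge\omega'(e^{\varepsilon'}-1)$. SS is a refinement family exactly when $k\le3$. Moreover, $\mathrm{SS}_{\ln(2k/3)}\not\sqsubseteq\mathrm{SS}_{\ln6}$ for all $k\ge32$.*
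3. *OLH is not a refinement family for any $k\ge2$. However, $\mathrm{OLH}_\varepsilon\sqsubseteq\mathrm{OLH}_{\varepsilon'}$ for all $k$ whenever $\varepsilon-\varepsilon'\ge\ln(5/3)$. No smaller constant has this property.*

Thus the monotonicity of all expected utilities in [1, Theorem 1] extends to BLH, but fails for OLH and for SS with $k\ge4$. For SS, lowering the budget can help an adversary even when the reduction is as large as $\ln(k/9)$. That adversary simply names a value the user does not hold, and errs with probability $1/(k+\omega(e^\varepsilon-1))$.

### C. Comparing Mechanisms

We now give all protocols the same budget and put $\lambda=e^\varepsilon$. For $r<r'$, let
$$k^*(r,r')=1+\ln\frac{r'+\lambda}{r+\lambda}\Big/\ln\frac{1+1/r}{1+1/r'}.$$

**Theorem 3.** *Let $C,D$ be among BLH, OLH, SUE and OUE, with parameters $r,r'$ from Lemma 1.*

1. *If $k=2$, then $C\sqsubseteq D$ if and only if $r+\lambda/r\le r'+\lambda/r'$. Also, $\mathrm{GRR}=\mathrm{SS}\sqsubseteq C$, strictly.*
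2. *If $k\ge3$ and $r\ne r'$, then $C\sqsubseteq D$ if and only if $r<r'$ and $k\le k^*(r,r')$.*
3. *If $k\ge3$, then GRR and SS are each incomparable with $C$. They are incomparable with each other unless $\omega=1$.*
4. *None of these six protocols is a post-processing of THE.*

**OUE and SUE mechanisms.** Their bitwise channels are incomparable for every $\varepsilon>0$ [1, Lemma 9]. For the protocols themselves, Theorem 3 gives
$$\mathrm{SUE}_\varepsilon\sqsubseteq\mathrm{OUE}_\varepsilon\iff k\le1+\frac{\ln2-\ln(1+e^{-\varepsilon/2})}{\ln(1+e^{-\varepsilon/2})-\ln(1+e^{-\varepsilon})}.$$
The bound is asymptotic to $(\ln2)e^{\varepsilon/2}$ as $\varepsilon\to\infty$. For $\varepsilon=2,4,8,9$, the largest such $k$ is $3,6,38,63$, respectively.

**Example.** Let $k=3$ and $e^\varepsilon=9$. Keep a singleton SUE report with probability $24/25$, and a two-element report with probability $8/25$. In all other cases, output $\emptyset$ or $[3]$ with odds $81:1$. The result is exactly OUE.

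**THE and OUE mechanisms.** Lemma 10 of [1] gives the threshold on $\theta$ for bitwise refinement, which tends to $1/\sqrt2$ as $\varepsilon\to0$. By Corollary 2, that threshold is exact if refinement is required for all $k$. On a fixed domain, the limiting threshold is smaller.

**Proposition 2.** *Fix $k\ge2$ and $\theta\in(\frac12,1)$, and put*
$$M_k=\max_{1\le t\le k-1}\frac1t\sum_{l=1}^t\binom{k-1}l,\qquad\Delta=2\theta^2-1+\frac{2(1-\theta)}{M_k}.$$
*For all sufficiently small $\varepsilon$, the relation $\mathrm{OUE}_\varepsilon\sqsubseteq\mathrm{THE}_{\varepsilon,\theta}$ holds if $\Delta>0$ and fails if $\Delta<0$.*

For $k\le3$, every $\theta$ has $\Delta>0$. For $k=4,5,6$ the thresholds are approximately $0.608$, $0.657$ and $0.679$, and they tend to $1/\sqrt2$ as $k\to\infty$.

## VII. Conclusion

Refinement quantifies over all priors and gain functions. Among the seven protocols of [1], it is nevertheless decided by at most $k$ simple adversaries with a uniform prior. The resulting order depends on the domain size, and the usual rounding of parameters in SS and OLH breaks monotonicity in the budget.

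## VIII. Perspectives for Future Research

**Smaller hash families:** Our model uses fully random hashing. With limited independence, the weight of a report need not depend only on its size.

**Repeated reports:** We compare single reports. It would be useful to find a comparably short list of adversaries for a fixed number of reports of the same secret.

## References

[1] R. G. Gonze, N. Fernandes, H. H. Arcolezi, C. Palamidessi, N. Bielova, "Beyond epsilon: A principled QIF framework for local differential privacy," arXiv:2605.26465, 2026.

[2] P. Kairouz, K. Bonawitz, D. Ramage, "Discrete distribution estimation under local privacy," ICML, 2016.

[3] M. Ye, A. Barg, "Optimal schemes for discrete distribution estimation under locally differential privacy," IEEE Trans. Inf. Theory, 2018; S. Wang et al., "Mutual information optimally local private discrete distribution estimation," 2016.

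[4] Ú. Erlingsson, V. Pihur, A. Korolova, "RAPPOR: Randomized aggregatable privacy-preserving ordinal response," CCS, 2014.

[5] R. Bassily, A. Smith, "Local, private, efficient protocols for succinct histograms," STOC, 2015.

[6] T. Wang, J. Blocki, N. Li, S. Jha, "Locally differentially private protocols for frequency estimation," USENIX Security, 2017.

[7] P. Kairouz, S. Oh, P. Viswanath, "Extremal mechanisms for local differential privacy," JMLR, 2016.

[8] K. Chatzikokolakis, N. Fernandes, C. Palamidessi, "Comparing systems: Max-case refinement orders and application to differential privacy," CSF, 2019.

[9] J. Chai, T. K. Nayak, "A criterion for privacy protection in data collection and its attainment via randomized response procedures," Electron. J. Statist., 2018.

[10] N. Fernandes, A. McIver, C. Palamidessi, M. Ding, "Universal optimality and robust utility bounds for metric differential privacy," CSF, 2022.

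[11] S.-H. Nam, H.-Y. Park, S.-H. Lee, "Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives," arXiv:2605.02319, 2026.

[12] A. Makur, Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," arXiv:1609.06877.

[13] S. Wang et al., "Multi-tier differential private query release," arXiv:2606.15543, 2026.

[14] V. Strassen, "The existence of probability measures with given marginals," Ann. Math. Statist., 1965.

[15] M. Nutz, R. Wang, "The directional optimal transport," arXiv:2002.08717.

[16] D. Blackwell, "Equivalent comparisons of experiments," Ann. Math. Statist., 1953.

[17] M. S. Alvim et al., *The Science of Quantitative Information Flow*, Springer, 2020.

[18] C. K. Chow, "On optimum recognition error and reject tradeoff," IEEE Trans. Inf. Theory, 1970.

## Appendix

### A. A one-directional transport lemma

**Lemma 3.** *Let $u,v\in[0,\infty)^n$ and $0<\rho\le1$. Suppose that, for all integers $0\le m<l\le n$,*
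$$\sum_{i=1}^lu_i(i-m)^+\ge\sum_{j=1}^lv_j(\rho j-m)^+.\tag{2}$$
*Then there are numbers $\gamma_{ij}\ge0$, for $1\le i\le j\le n$, such that*
$$\sum_j\gamma_{ij}\le u_i,\qquad\sum_i\gamma_{ij}\le v_j,\qquad\sum_ii\,\gamma_{ij}=\rho j\,v_j.\tag{3}$$

*Proof.* Let $\Gamma$ be the set of nonnegative arrays satisfying the last two conditions of (3). It is compact and convex, and it contains the diagonal array $\gamma_{jj}=\rho v_j$.

Suppose that no member of $\Gamma$ satisfies the first condition. Strictly separating the row-sum vectors of $\Gamma$ from the set of vectors below $u$ gives $f(1),\dots,f(n)\ge0$ with
$$\min_{\gamma\in\Gamma}\sum_{i,j}f(i)\gamma_{ij}>\sum_iu_if(i).\tag{4}$$

Put $f(0)=0$. Let $\varphi_j$ be the lower convex envelope, on $[0,j]$, of the points $(i,f(i))$ for $0\le i\le j$. It is nonnegative and piecewise linear with integer breakpoints. Also $\varphi_j(0)=0$ and $\varphi_j(j)=f(j)$.

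With its missing mass placed at 0, column $j$ of $\gamma$ is $v_j$ times an arbitrary distribution on $\{0,\dots,j\}$ with mean $\rho j$. The minimum in (4) is therefore $\sum_jv_j\varphi_j(\rho j)$.

Define $\psi_n=\varphi_n$, and $\psi_l=\varphi_l-\varphi_{l+1}$ on $[0,l]$ for $l<n$. Adding a point can only lower the envelope, so $\psi_l\ge0$.

We claim that each $\psi_l$ is convex. For $l<n$, let $[s,l+1]$ be the last linear piece of $\varphi_{l+1}$. On $[0,s]$, the graph of $\varphi_{l+1}$ consists of chords between points $(i,f(i))$ with $i\le s\le l$. The function $\varphi_l$ lies on or below these chords, so $\psi_l=0$ on $[0,s]$. On $[s,l]$, the function $\psi_l$ is a convex function minus an affine one. It is nonnegative and vanishes at $s$, so its slopes there are nonnegative and nondecreasing. This proves the claim.

Each $\psi_l$ is thus a nonnegative combination of the functions $t\mapsto(t-m)^+$ with $0\le m<l$. Since $\varphi_j=\sum_{l\ge j}\psi_l$ on $[0,j]$, inequality (2) gives
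$$\sum_jv_j\varphi_j(\rho j)=\sum_l\sum_{j\le l}v_j\psi_l(\rho j)\le\sum_l\sum_{i\le l}u_i\psi_l(i)=\sum_iu_i\varphi_i(i)=\sum_iu_if(i).$$
This contradicts (4). ∎

### B. Proofs omitted from the main body

**Proof of Theorem 1, parts 1 and 2.** Necessity is Lemma 2. For $\mathsf U$ channels, $w_i'/w_i$ is proportional to $\big(\frac{q'(1-q)}{q(1-q')}\big)^i$. It therefore suffices to prove sufficiency under the general monotonicity hypothesis.

*A common form.* In part 1, put $\kappa=\lambda-1$ and $u_i=w_i$. In part 2, replace every report of both channels by its complement, and put $\kappa=1/\lambda-1$ and $u_i=\lambda w_{k-i}$. Define $\kappa'$ and $v_i$ from $D$ in the same way. In both parts,
$$C_{x,S}=\frac{u_{|S|}}{\binom k{|S|}}\big(1+\kappa\mathbf 1_S(x)\big),\qquad D_{x,T}=\frac{v_{|T|}}{\binom k{|T|}}\big(1+\kappa'\mathbf 1_T(x)\big).$$
Let $n=k-1$ and $\rho=\kappa'/\kappa>0$. The ratio $v_i/u_i$ is nondecreasing on $1\le i\le n$. After division by $|\kappa|$, the assumed inequalities read
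$$\sum_{i=1}^nu_i(i-m)^+\ge\sum_{i=1}^nv_i(\rho i-m)^+,\qquad m=0,\dots,n.\tag{5}$$
Inequality $m=n$ is equivalent to $\rho\le1$.

*Truncation.* Fix $m$, and let $d_i=u_i(i-m)^+-v_i(\rho i-m)^+$. We have $d_i<0$ exactly when $\rho i>m$ and
$$\frac{v_i}{u_i}\Big(\rho-\frac{(1-\rho)m}{i-m}\Big)>1.$$
Both factors are positive and nondecreasing on the range $\rho i>m$. So once a term $d_i$ is negative, all later terms are negative. A partial sum $d_1+\dots+d_l$ therefore either has no negative term or is at least the full sum, which is nonnegative by (5). This proves (2), and Lemma 3 supplies $\gamma$.

*The post-processing.* Suppose the report $S$ has size $i\in[n]$. With probability $\gamma_{ij}/u_i$, replace it by a uniformly random superset of size $j$. With the remaining probability, output a symbol $\bot$. If $S$ is $\emptyset$ or $[k]$, always output $\bot$.

Let $T$ have size $j\in[n]$. We have $\binom ki\binom{k-i}{j-i}=\binom kj\binom ji$, and a fraction $i/j$ of the $i$-subsets of $T$ contain a given element of $T$. By (3), the probability of obtaining $T$ from secret $x$ is
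$$\frac1{\binom kj}\sum_i\gamma_{ij}\Big(1+\kappa\frac ij\mathbf 1_T(x)\Big)=\frac{\sum_i\gamma_{ij}+\kappa'v_j\mathbf 1_T(x)}{\binom kj}=D_{x,T}-c_T.$$
Here $c_T=(v_j-\sum_i\gamma_{ij})/\binom kj$ is nonnegative and independent of $x$. For $T\in\{\emptyset,[k]\}$ put $c_T=D_{x,T}$, which is also independent of $x$.

The rows of $D$ sum to 1, so $\bot$ has probability $\sum_Tc_T$ for every secret. Whenever $\bot$ occurs, replace it by a set $T$ drawn with probability proportional to $c_T$. The resulting channel is $D$. ∎

**Proof of Theorem 1, parts 3 and 4.** Let $C$ be any subset channel and let $1\le j<k$. Given the report $S$, any $j$-set that contains $S$ or is contained in $S$ is an optimal list. Hence
$$V_j(C)=\frac1k\sum_{i=0}^kw_i\big(j+(\lambda-1)\min(i,j)\big).\tag{6}$$

Choose such a list $T$ uniformly. By symmetry, the entries of the resulting channel depend only on whether $x\in T$. A channel of this form is determined by $\Pr[x\in T]$, which here equals $V_j(C)$.

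The channel $\mathsf S(\lambda',j)$ has the same form, with probability $\lambda'j/(k+(\lambda'-1)j)>j/k$. So does a uniformly random $j$-set, with probability $j/k$. Mixing $T$ with a uniformly random $j$-set therefore shows that
$$V_j(C)\ge V_j(\mathsf S(\lambda',j))\implies C\sqsubseteq\mathsf S(\lambda',j).\tag{7}$$
The converse is immediate, which proves part 4.

In part 3, $\Phi_C$ vanishes at $(\lambda-1)\omega$, and $\Psi_C$ vanishes at $(1-1/\lambda)(k-\omega)$. By Lemma 2, refinement forces $\Phi_D$ and $\Psi_D$ to vanish at these respective points. This gives the two conditions.

Conversely, assume the conditions and let $j_-\le j\le j_+$. If $j\ge\omega$, then
$$1-V_j(C)=\frac{k-j}{k+(\lambda-1)\omega}\le\frac{k-j}{k+(\lambda'-1)j}=1-V_j(\mathsf S(\lambda',j)).$$
If $j\le\omega$, then
$$V_j(C)=\frac j{k-(1-\frac1\lambda)(k-\omega)}\ge\frac j{k-(1-\frac1{\lambda'})(k-j)}=V_j(\mathsf S(\lambda',j)).$$
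In both cases $C\sqsubseteq\mathsf S(\lambda',j)$ by (7).

The size $j$ of a report of $D$ is independent of the secret. Given $j$, the report follows $\mathsf S(\lambda',j)$, or is constant if $j\in\{0,k\}$. We can thus draw $j$ first and apply the corresponding post-processing to $C$. ∎

**Proof of Theorem 2.** Put $\lambda=e^\varepsilon$ and $\lambda'=e^{\varepsilon'}$. These protocols attain their budgets, so refinement always requires $\varepsilon\ge\varepsilon'$.

*Part 1.* For BLH, $a=2\lambda/(\lambda+1)$ increases with $\lambda$, and $b=2/(\lambda+1)$ decreases. Apply Corollary 2.

*Part 2.* If $\lambda\ge\lambda'$, then $\omega\le\omega'$. The second condition of Theorem 1(3) is then automatic, and the first is the stated one.

For $k\le3$ we always have $\omega=1$. For $k\ge4$, the size $\omega$ drops from 2 to 1 at $\lambda=2k/3-1>1$. The condition fails for $\lambda$ just above this point and $\lambda'$ just below it.

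Finally, take $\lambda=2k/3$ and $\lambda'=6$. Then $\omega=1$ and $\omega'\ge k/7-1/2$. For $k\ge32$ we have $5(k/7-1/2)>2k/3-1$, so the condition fails.

*Part 3.* On two secrets, (1) gives
$$\Phi_C(0)=\frac{2(\lambda-1)}{1+\lambda+r+\lambda/r}.$$
As $\lambda$ increases through $3/2$, the parameter $r$ jumps from 1 to 2, and this value drops from $1/5$ to $4/21$. Refinement across the jump fails for $k=2$, and hence for every $k$ by Corollary 2.

Next, put $d=r-\lambda\in[-\frac12,\frac12]$. Since $b=(r+1)/(r+\lambda)$, we have $2b-1=(2+d)/(2\lambda+d)$, which increases with $d$. Using also $a=\lambda b$, we obtain
$$\frac3{4\lambda}<2b-1<\frac5{4\lambda},\qquad\lambda+\frac34<2a<\lambda+\frac54.$$
If $\lambda\ge5\lambda'/3$, the first pair of bounds gives $b<b'$. The second gives $a>a'$, because $\lambda-\lambda'>2/3$. Corollary 2 yields refinement for all $k$.

For sharpness, fix an integer $l\ge1$, and let $\lambda\downarrow5l-\frac12$ and $\lambda'\uparrow3l+\frac12$. Then $2b-1\to5/(20l-1)$ and $2b'-1\to3/(12l+1)$. The first limit is larger, so eventually $b>b'$, and refinement fails for some $k$. The limiting ratio $\lambda/\lambda'$ tends to $5/3$ as $l\to\infty$. ∎

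**Proof of Theorem 3.** At equal ratios, $\rho=1$ in (5), and inequality $m=k-2$ says that $u_{k-1}\ge v_{k-1}$. By monotonicity this implies $u_i\ge v_i$ for $1\le i\le k-1$, and hence all of (5). The criterion is therefore $w_{k-1}\ge w_{k-1}'$ when $r\ge r'$, and $w_1\ge w_1'$ when $r\le r'$. Here
$$w_1=\frac{k\,r^{k-1}}{(r+1)^{k-1}(r+\lambda)},\qquad w_{k-1}=\frac{k\,r}{(r+1)^{k-1}(r+\lambda)}.$$
For $k=2$, both equal $2/(1+\lambda+r+\lambda/r)$. For $k\ge3$, the weight $w_{k-1}$ is strictly decreasing on $r\ge1$, which excludes $r>r'$. When $r<r'$, the inequality $w_1\ge w_1'$ rearranges to $k\le k^*(r,r')$.

By (6), $V_\omega(C)$ is an average, with positive weights, of the numbers
$$\frac{\omega+(\lambda-1)\min(i,\omega)}{k+(\lambda-1)i},\qquad0\le i\le k.$$
Their maximum is attained only at $i=\omega$, where it equals $V_\omega(\mathsf S(\lambda,\omega))$. Hence $C\not\sqsubseteq\mathsf S(\lambda,\omega)$. At equal ratios, Theorem 1(3) reduces to $j_+\le\omega\le j_-$. This gives the remaining claims about GRR and SS.

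Finally, $2t-1<t^2$ for $t>1$, so $\lambda_T<e^\varepsilon$. Every post-processing of THE is $(\ln\lambda_T)$-LDP, and the other six protocols are not. ∎

### C. Nearby channels

For $\mathsf U$ channels, the weights in (5) are
$$u_i=\frac{\beta_i(z)}{1+\kappa z},\qquad v_i=\frac{\beta_i(z')}{1+\rho\kappa z'}.$$
Here $(z,z')=(q,q')$ and $\kappa>0$ in part 1, while $(z,z')=(1-q,1-q')$ and $-1<\kappa<0$ in part 2. For $1\le t\le k-1$ and $r>0$, put
$$A_t(r)=\frac1t\sum_{l=1}^t\binom{k-1}lr^l.$$

**Lemma 4.** *Suppose that, as $\delta\downarrow0$,*
$$\kappa\to0,\qquad z\to z_0\in(0,1),\qquad z'=z+\alpha\delta+o(\delta),\qquad\rho=1-c\delta+o(\delta),$$
*where $\alpha,c>0$. Let $0\le m\le k-2$, $t=k-1-m$ and $r=(1-z_0)/z_0$. For all small $\delta$, inequality $m$ of (5) holds if*
$$c-\frac\alpha{z_0}\Big(1-\frac1{A_t(r)}\Big)\tag{8}$$
*is positive, and fails if it is negative.*

*Proof.* Put
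$$H(z)=\sum_{i=m+1}^{k-1}(i-m)\beta_i(z),\qquad N(z)=\sum_{i=m+1}^{k-1}i\,\beta_i(z).$$
For small $\delta$ we have $m/(m+1)<\rho<1$. The left side of (5) minus its right side is then
$$\frac{H(z)}{1+\kappa z}-\frac{H(z')-(1-\rho)N(z')}{1+\rho\kappa z'}=\delta\big(cN(z_0)-\alpha H'(z_0)\big)+o(\delta),$$
because the denominators tend to 1 and differ by $o(\delta)$.

Now $H(z)=\mathbb E(\mathrm{Bin}(k,z)-m)^+-(k-m)z^k$, so
$$H'(z)=k\Pr[\mathrm{Bin}(k-1,z)\ge m]-k(k-m)z^{k-1}=\frac{N(z)}z-kt\,z^{k-1}.$$
Substituting $l=k-i$ gives $N(z_0)=kt\,z_0^kA_t(r)$. The coefficient of $\delta$ is therefore (8) multiplied by $N(z_0)>0$. ∎

**Proof of Proposition 1.** For $m=k-1$, fix $z,\kappa,\kappa'$ with $\rho>1$, and let $z'\to1$. Inequality $k-1$ fails. All the others eventually hold, because $v_1,\dots,v_{k-1}\to0$.

For $m\le k-2$, we first show that each $A_t(r)$ is the unique largest of these averages for some $r$. Put $x_l=\binom{k-1}lr^l$. The ratios $x_{l+1}/x_l$ strictly decrease with $l$.

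For $1\le t\le k-2$, the quotient $x_{t+1}/A_t$ increases strictly from 0 to $\infty$ with $r$. So there is a number $r_t$ such that $A_{t+1}-A_t$ has the sign of $r-r_t$. At $r=r_t$ we have $x_{t+1}=A_t=A_{t+1}$. This forces $x_{t+1}\le x_t$, since otherwise $x_1<\dots<x_{t+1}$. If $t\le k-3$, it follows that $x_{t+2}<x_{t+1}=A_{t+1}$, and hence $r_t<r_{t+1}$.

Set $r_0=0$ and $r_{k-1}=\infty$, and let $t=k-1-m$. Any $r\in(r_{t-1},r_t)$ makes $A_t$ the unique maximum. Since $r_1=2/(k-2)$ for $k\ge3$, we can also take $r>1/(k-1)$, so that $A_t\ge A_1>1$.

Put $z_0=\alpha=1/(r+1)$. Choose $c>0$ below $1-1/A_t$ and above $1-1/A_{t'}$ for every $t'\ne t$. Apply Lemma 4 with
$$z=z_0,\qquad z'=z_0+\alpha\delta,\qquad\rho=1-c\delta,$$
taking $\kappa=\delta$ for part 1 and $\kappa=-\delta$ for part 2. For small $\delta$, only inequality $m$ fails. ∎

**Proof of Proposition 2.** For OUE and THE, respectively,
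$$q=\tfrac12-\tfrac\varepsilon4+O(\varepsilon^2),\qquad q'=\tfrac12-\tfrac{\varepsilon\theta}4+O(\varepsilon^2).$$
Thus $q<q'$ for small $\varepsilon$, and Theorem 1(1) applies.

The expansion $\ln(2e^x-1)=2x-x^2+O(x^3)$ gives $\ln\lambda_T=\varepsilon-c\varepsilon^2+O(\varepsilon^3)$, with $c=(\theta^2+(1-\theta)^2)/4$. Hence $\rho=1-c\varepsilon+O(\varepsilon^2)$, and inequality $k-1$ holds.

Apply Lemma 4 with $\delta=\varepsilon$, $z_0=\frac12$ and $\alpha=(1-\theta)/4$. Expression (8) becomes
$$\frac14\Big(2\theta^2-1+\frac{2(1-\theta)}{A_t(1)}\Big),$$
and its minimum over $t$ is $\Delta/4$. ∎
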